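# Safe Linear Thompson Sampling without Optimism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe linear Thompson Sampling (Safe-LTS) maximizes a randomly perturbed reward estimate over an inner approximation of an unknown safe set. Its known guarantee requires perturbations large enough to be frequently optimistic. We ask what happens when they are too small to be optimistic at all. We show that the algorithm still learns on every convex action set, and we find the rate. Let $\Lambda$ be the ratio of the optimal reward to the safety threshold, and let $Z$ be one coordinate of a bounded, rotation-invariant perturbation. In dimension $d\ge4$, with a negligible probability of violating the constraint, the worst-case regret is $T^{1/2+o(1)}$ if the radius of the perturbation exceeds $\Lambda$. If the radius is below $\Lambda$, it is
$$T^{1-\alpha/2+o(1)},\qquad \alpha=\mathbb E\Big[\frac{Z_+^2}{\Lambda^2-Z_+^2}\Big].$$
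In contrast, the corresponding safe UCB rule has worst-case regret $T^{1-o(1)}$ for every radius below $\Lambda$.

## 1 Introduction

In a safety-critical bandit problem, every action must satisfy a constraint that is itself being learned. A common remedy is to play only actions that the data certify as safe. The certified set is small at first and grows only in the directions that the learner explores. Performance therefore depends on how quickly it reaches the optimal action.

Moradipari et al. (2019) proposed Safe-LTS for the linear version of this problem. They proved $\widetilde{\mathcal O}(\sqrt T)$ regret after inflating the perturbation of linear Thompson Sampling (TS). On the strength of simulations, they credited the expansion of the safe set to randomization. Their proof, however, rests on the inflation, and later work showed that an upper confidence bound (UCB) rule with the same inflation also has $\widetilde{\mathcal O}(\sqrt T)$ regret.

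This leaves a basic question. *Does randomization expand the safe set when it is too weak to produce optimism, and if so, how fast?* We describe the model and then give our answer.

### 1.1 Safe Stochastic Linear Bandit Model

**Reward function.** In round $t$ the learner plays $x_t\in\mathcal D_0\subset\mathbb R^d$ and observes $r_t=x_t^\top\theta_\star+\xi_t$, with $\theta_\star$ unknown.

**Safety constraint.** An action $x\in\mathcal D_0$ is safe if $x^\top\mu_\star\le C$. The threshold $C>0$ is known and $\mu_\star$ is not. The learner also observes the side information $w_t=x_t^\top\mu_\star+\zeta_t$.

**Regret.** Let $x_\star$ be a best safe action. The regret and the *reward-to-threshold ratio* are
$$R(T)=\sum_{t\le T}(x_\star-x_t)^\top\theta_\star,\qquad \Lambda=\frac{x_\star^\top\theta_\star}{C}.$$

**Learning goal.** The regret should be small, and all actions must be safe with probability at least $1-\delta$.

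### 1.2 Contributions

- **Any amount of randomization suffices.** For every non-zero, bounded, rotation-invariant perturbation and every convex action set, Safe-LTS has regret at most $T^{1-\min\{1,\alpha\}/2+o(1)}$. For $d=2$ this includes constant $\delta$. For $d\ge3$ it requires $\delta$ to be smaller than every inverse power of $T$, and we give a weaker bound for larger $\delta$.
- **The exponent is exact.** We prove a matching lower bound when the radius is below $\Lambda$ and $\alpha<1/2$. For $d\ge4$ this settles every such perturbation whose radius differs from $\Lambda$.
- **Randomization is the cause.** Safe UCB with any radius below $\Lambda$ has nearly linear regret, even if its ellipsoid is wide enough to contain the true parameter and every perturbation used by Safe-LTS.

### 1.3 Related Work

**Safety -** Amani et al. (2019) gave regret bounds under stage-wise linear constraints using a pure exploration phase, and observed that UCB performs poorly without it. Pacchiano et al. (2021, 2025) obtained $\widetilde{\mathcal O}(d\sqrt T)$ regret by inflating the confidence set of the reward. Hutchinson et al. (2024) verified that the inflation factor of Safe-LTS suffices for UCB. They also proposed scaling back an optimistic action, and Gangrade and Saligrama (2025) did the same with sampled constraints. All these guarantees rely on a form of optimism. We know of no earlier regret bound for Safe-LTS below the optimism threshold.

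**Thompson Sampling -** The frequentist analysis of linear TS through optimism is due to Agrawal and Goyal (2013) and Abeille and Lazaric (2017). The work closest to our upper bound is Abeille et al. (2025), who dispense with inflation by tracking the growth of the Gram matrix. We borrow that viewpoint, which Güçlü et al. (2026) and Ben Yahmed et al. (2026) develop further. These three papers have no unknown constraint, and their guarantees need spherical, or smooth and strongly convex, action sets. Our action sets may be polytopes, since the curvature we use comes from the safety margin. Ben Yahmed et al. also show that unconstrained UCB fails on a polygon when its radius is sufficiently small. Our UCB lower bound applies even to valid confidence sets.

## 2 Safe Linear Thompson Sampling with Bounded Perturbations

### 2.1 Model assumptions

**Notation.** We write $\|x\|_V=\sqrt{x^\top Vx}$, $z_+=\max\{z,0\}$, $\langle z\rangle=\sqrt{1+z^2}$ and $\ell=\log T$. The dimension $d\ge2$, the positive constants $L,S,C,R,\lambda,\Lambda$ and the perturbation law stay fixed as $T\to\infty$. The notation $\widetilde{\mathcal O}$ hides these and powers of $\ell$. We allow $\delta\in(0,1)$ to depend on $T$, with $\log(1/\delta)\le\ell^{O(1)}$.

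**Assumption 1.** Given the past and the current perturbation and action, $\xi_t$ and $\zeta_t$ are zero-mean and $R$-sub-Gaussian.

**Assumption 2.** The set $\mathcal D_0$ is compact and convex, contains the origin, and lies in the ball of radius $L$. Moreover, $\|\theta_\star\|_2,\|\mu_\star\|_2\le S$.

**Assumption 3.** The perturbations $\eta_t$ are IID, independent of the past, and rotation-invariant. Their *radius* $\rho=\operatorname{ess\,sup}\|\eta_t\|_2$ lies in $(0,\infty)$. We write $Z$ for one coordinate of $\eta_t$.

An *instance* is an action set, a pair of parameters and a noise process satisfying Assumptions 1 and 2, with ratio $\Lambda$. Necessarily $\Lambda C\le LS$, and the constraint is vacuous if $C\ge LS$. We assume $\max\{1,\Lambda\}\,C<LS$.

### 2.2 Algorithm description and discussion

Let $V_t=\lambda I+\sum_{j<t}x_jx_j^\top$, $\hat\theta_t=V_t^{-1}\sum_{j<t}r_jx_j$ and $\hat\mu_t=V_t^{-1}\sum_{j<t}w_jx_j$. We keep the radius and the estimated safe set of Moradipari et al. (2019):
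$$\beta_t=R\sqrt{d\log\frac{1+(t-1)L^2/\lambda}{\delta/(6T)}}+\sqrt\lambda S,\qquad
\mathcal D_t^s=\{x\in\mathcal D_0:\ x^\top\hat\mu_t+\beta_t\|x\|_{V_t^{-1}}\le C\}.$$
We compare two rules.

- **Safe-LTS** maximizes $x^\top\tilde\theta_t$ over $\mathcal D_t^s$, where $\tilde\theta_t=\hat\theta_t+\beta_tV_t^{-1/2}\eta_t$.
- **Safe UCB with radius $\kappa\ge0$** maximizes $x^\top\hat\theta_t+\kappa\beta_t\|x\|_{V_t^{-1}}$ over $\mathcal D_t^s$.

Ties are broken by a fixed measurable function of the set of maximizers. Both rules are safe with probability $1-\delta$, whatever their radius. The choices $\kappa=1$ and $\kappa=1+2LS/C$ are the Naive and Inflated Naive Safe-LUCB of Moradipari et al.

A round is *optimistic* if $J_t:=x_t^\top\tilde\theta_t\ge\Lambda C$. The existing analysis secures this by assuming $\mathbb P(Z\ge1+2LS/C)>0$. Unbounded rotation-invariant laws satisfy this condition, which is why we study bounded ones.

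When $\rho<\Lambda$, optimism can be entirely absent. Suppose that $x^\top\theta_\star\le\Lambda x^\top\mu_\star$ on $\mathcal D_0$, and that both estimation errors are $o(\beta_t)$ in the $V_t$-norm. Then
$$J_t\le\Lambda C-(\Lambda-\rho-o(1))\,\beta_t\|x_t\|_{V_t^{-1}},$$
so no round is optimistic.

## 3 Regret Analysis

Define the worst-case *regret exponent* of an algorithm as
$$\mathfrak e=\inf\Big\{e:\ \sup_{\text{instances}}\mathbb P\big(R(T)>T^e\big)\to0\ \text{ as }T\to\infty\Big\}.$$
Let $\psi(c)=c^2/(1-c^2)$ for $0\le c<1$ and $\psi(c)=\infty$ for $c\ge1$. Set
$$\alpha_\varepsilon=\mathbb E\,\psi\Big(\frac{(Z-\varepsilon(1+\Lambda))_+}{\Lambda}\Big),\qquad \alpha=\alpha_0>0.$$
We call $\delta$ *negligible* if $\log(1/\delta)/\log T\to\infty$. Choosing such a $\delta$ changes $\beta_t$ only by logarithmic factors.

**Theorem 3.1 (Regret of Safe-LTS).** Let $\gamma\in(0,1]$. Suppose that one of the following holds:

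(a) $\gamma<\alpha$, and either $d=2$ or $\delta$ is negligible;

(b) for some $k\ge0$, we have $\delta\le T^{-k}$ and $\gamma<\alpha_\varepsilon$ with $\varepsilon=(k+2)^{-1/2}$.

Then, with probability $1-o(1)$ uniformly over instances,
$$\|x_\star\|^2_{V_t^{-1}}=\widetilde{\mathcal O}(t^{-\gamma})\ \text{ for all }t\le T,\qquad R(T)=\widetilde{\mathcal O}(T^{1-\gamma/2}).$$

The first bound measures the expansion of the safe set. Indeed, Moradipari et al. show that $\mathcal D_t^s$ contains $x_\star/(1+2\beta_t\|x_\star\|_{V_t^{-1}}/C)$ with high probability.

**Theorem 3.2 (Lower bound for Safe-LTS).** Safe-LTS has $\mathfrak e\ge1/2$. If $\rho<\Lambda$ and $\alpha<1/2$, then $\mathfrak e\ge1-\alpha/2$.

**Theorem 3.3 (Lower bound for safe UCB).** Safe UCB with radius $\kappa<\Lambda$ has $\mathfrak e=1$.

Neither lower bound requires $\delta$ to be negligible.

**Corollary 3.4 (Exact exponent).** If $d\ge4$ and $\delta$ is negligible, then Safe-LTS has
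$$\mathfrak e=\begin{cases}1-\dfrac12\,\mathbb E\Big[\dfrac{Z_+^2}{\Lambda^2-Z_+^2}\Big],&\rho<\Lambda,\\[2mm] 1/2,&\rho>\Lambda.\end{cases}$$
For $d=2$ with any $\delta$, and for $d=3$ with negligible $\delta$, the same holds when $\rho<\Lambda/\sqrt2$ or $\rho>\Lambda$.

*Proof.* If $\rho>\Lambda$, then $\alpha=\infty$. If $\rho<\Lambda$, let $v$ be uniform on the unit sphere. For $d\ge4$,
$$2\alpha=\mathbb E\psi(|Z|/\Lambda)<\mathbb E\frac{v_1^2}{1-v_1^2}=\mathbb E\frac{\chi_1^2}{\chi^2_{d-1}}=\frac1{d-3}\le1 .$$
In any dimension, $\rho<\Lambda/\sqrt2$ gives $2\alpha<\psi(1/\sqrt2)=1$. Now apply Theorems 3.1 and 3.2. ∎

The full proofs are in Appendices B and C. The next two subsections are informal.

### 3.1 Proof sketch: Expansion without optimism

Consider an action that lies $z$ standard deviations from the mean of the past actions. Its safety margin is about $\beta_t\langle z\rangle/\sqrt t$, and each unit of margin costs up to $\Lambda$ in reward. The perturbation adds $\beta_tZz/\sqrt t$. So Safe-LTS maximizes $Zz-\Lambda\langle z\rangle$, and moves to
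$$W=\frac{Z}{\sqrt{\Lambda^2-Z^2}}.$$
The margin is flat at $z=0$, so even a tiny perturbation moves the action. The move multiplies the information in that direction by about $1+W^2/t$. Convexity guarantees that moves towards $x_\star$ are available, although moves away from it may not be. The information therefore grows at least like $t^{\mathbb EW_+^2}=t^\alpha$.

Safe UCB instead maximizes $-(\Lambda-\kappa)\langle z\rangle$ and stays at $z=0$.

### 3.2 Proof sketch: A wall that follows the learner

For the lower bound we must block the moves away from $x_\star$ at all times. A fixed obstacle does not do this, because the learner drifts off it. However, the corner where the boundary of $\mathcal D_0$ meets the estimated constraint moves as $\mathcal D_t^s$ grows. We shape $\mathcal D_0$ so that this corner catches up with the learner and then stays just ahead of its mean action. We then show that this configuration is stable.

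## 4 Comparison to State of the Art

### 4.1 The effect of removing the inflation

Let $\eta_t$ be uniform on the sphere of radius $\sqrt d$. This law meets the anti-concentration condition of Abeille and Lazaric (2017) for unconstrained TS. For large $\Lambda$ it violates the condition of Moradipari et al. (2019). Under the conditions of Corollary 3.4, its exponent is
$$\mathfrak e=1-\frac1{4\Lambda^2}+O(\Lambda^{-4}).$$
Thus inflation of order $\Lambda$ is necessary for $\sqrt T$ regret, and no inflation is needed for sublinear regret. For $d\ge4$ the exponent is discontinuous at $\rho=\Lambda$, where it drops from at least $1-\frac1{4(d-3)}$ to $1/2$.

In the plane, even $\sqrt T$ regret is possible without optimism. For the uniform law on a circle of radius $\rho<\Lambda$, we have $2\alpha=(1-\rho^2/\Lambda^2)^{-1/2}-1$. Theorem 3.1 then gives $\widetilde{\mathcal O}(\sqrt T)$ regret as soon as $\rho>\frac{2\sqrt2}3\Lambda$.

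### 4.2 Comparison to safe versions of UCB

Take $\max\{1,\rho\}\le\kappa<\Lambda$, with $d=2$ or $\delta$ negligible. The UCB ellipsoid is a valid confidence set. Given the same data, it contains every parameter that Safe-LTS can sample, so UCB is always at least as optimistic. Yet its exponent is $1$, while that of Safe-LTS is smaller. This gives a precise form of the advantage of randomization that Moradipari et al. suggested.

## 5 Conclusion

Randomization expands the safe set without optimism, at a polynomial rate given by one moment of the perturbation. Our bounds leave three cases open:

- the critical radius $\rho=\Lambda$;
- the range $1/2\le\alpha<1$ in dimensions two and three;
- non-negligible $\delta$ for $d\ge3$, where Theorem 3.1(b) does not match the lower bound and is void for small perturbations.

## A Useful Results

Throughout, $T$ is large. The positive constants $K$ and $c$ may change from line to line and never depend on $T$. In Appendices A and B they do not depend on the instance either.

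**Proposition A.1** (Abbasi-Yadkori et al., 2011, Theorem 1). Let each vector $v_j$ be determined before the conditionally $R$-sub-Gaussian noise $\xi_j$ is drawn. Fix $U\succ0$ and put $U_t=U+\sum_{j<t}v_jv_j^\top$. With probability at least $1-p$, for all $t$,
$$\Big\|\sum_{j<t}v_j\xi_j\Big\|_{U_t^{-1}}^2\le R^2\log\frac{\det U_t}{p^2\det U}.$$

Taking $p=1/\ell$ gives an event $\mathcal G$ of probability $1-o(1)$ on which, for all $t\le T$,
$$\|\hat\theta_t-\theta_\star\|_{V_t},\ \|\hat\mu_t-\mu_\star\|_{V_t}\ \le\ \bar\beta_t:=R\sqrt{d\log(1+(t-1)L^2/\lambda)+2\log\ell}+\sqrt\lambda S\ \le\ \beta_t .$$
Comparing the two radii shows that
$$\delta\le T^{-k}\quad\Longrightarrow\quad\max_{t\le T}\bar\beta_t/\beta_t\le(k+2)^{-1/2}+o(1).\tag{1}$$

Write $s_t=\|x_t\|_{V_t^{-1}}$ and $q_t=\|x_\star\|_{V_t^{-1}}$. Since $s_t^2\le(1+L^2/\lambda)\log(1+s_t^2)$ and $\prod_{t\le T}(1+s_t^2)=\det V_{T+1}/\det V_1$,
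$$\sum_{t\le T}s_t^2\le K\ell.\tag{2}$$

## B Proof of Theorem 3.1

We work on $\mathcal G$, where every action played is safe. Let $K_0=1+\rho+2\Lambda$. Then
$$J_t\ge0,\qquad |J_t-x_t^\top\theta_\star|\le K_0\beta_ts_t,\qquad J_t\le\Lambda C+K_0\beta_ts_t.\tag{3}$$

### B.1 Optimality conditions

The following lemma is a dual form of the scaling argument of Moradipari et al. (2019).

**Lemma B.1.** There are $\nu_t\in[0,J_t/C]$ and $u_t$ with $\|u_t\|_2\le1$, where $u_t=V_t^{-1/2}x_t/s_t$ if $x_t\ne0$, such that
$$x^\top\tilde\theta_t+\nu_t\big(C-x^\top\hat\mu_t-\beta_tu_t^\top V_t^{-1/2}x\big)\le J_t\qquad\text{for all }x\in\mathcal D_0.\tag{4}$$
Moreover,
$$(x_\star-x_t)^\top\theta_\star\le K_0\beta_t(q_t+s_t),\qquad \|\theta_\star\|_{V_t}\le\sqrt t\,J_t+K\beta_T\sqrt\ell.\tag{5}$$

*Proof.* The origin satisfies the constraint defining $\mathcal D_t^s$ strictly. So there is a multiplier $\nu_t\ge0$ for which $x_t$ maximizes the concave Lagrangian over $\mathcal D_0$, with value $J_t$. Linearizing the norm at $x_t$ with a suitable subgradient $u_t$ gives (4). Taking $x=0$ gives $\nu_t\le J_t/C$.

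Next, every safe $x$ satisfies
$$x^\top\theta_\star\le J_t+K_0\beta_t\|x\|_{V_t^{-1}}.$$
This is immediate if $J_t\ge\Lambda C$. Otherwise $\nu_t\le\Lambda$, and it follows from (4). With $x=x_\star$ and (3), it gives the first part of (5).

With $x=x_j$ for $j<t$, it gives $x_j^\top\theta_\star\le J_t+K_0\beta_Ts_j$. By (3), also $x_j^\top\theta_\star\ge-K_0\beta_Ts_j$. Minkowski's inequality and (2) give the second part. ∎

### B.2 The information gained in one round

Fix $\varepsilon\in(0,1]$ with $\gamma<\alpha_\varepsilon$, and let $t_0=\lceil\beta_T^2\ell^2\rceil$. Call round $t$ *accurate* if
$$|x_\star^\top(\hat\theta_t-\theta_\star)|\le\varepsilon\beta_tq_t\quad\text{and}\quad|x_\star^\top(\hat\mu_t-\mu_\star)|\le\varepsilon\beta_tq_t .$$
Put $e_t=V_t^{-1/2}x_\star/q_t$ and $Z_t=e_t^\top\eta_t$. The unit vector $e_t$ is determined by the past, so the $Z_t$ are IID copies of $Z$.

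**Lemma B.2.** There are a constant $\iota>0$ and a fixed bounded function $f\ge0$ with $\mathbb Ef(Z)\ge\gamma$ such that every accurate round $t\ge t_0$ with $s_t\le\iota\min\{q_t,1/\beta_T\}$ satisfies
$$\log(q_t^2/q_{t+1}^2)\ge f(Z_t)/t.$$

*Proof.* Here $K$ does not depend on $\iota$, which we take small. Our $f$ will vanish unless $Z_t>\varepsilon(1+\Lambda)$. Since $q_t$ is non-increasing, we may assume this inequality.

Let $c_t=e_t^\top u_t$. Put $x=x_\star$ in (4), use accuracy and (3), and divide by $\beta_tq_t$. This gives
$$\nu_t(\varepsilon+c_t)\ge Z_t-\varepsilon-K_0\iota\ge\varepsilon\Lambda/2 .$$
Since $\varepsilon+c_t\le2$, we get $J_t\ge\nu_tC\ge\varepsilon\Lambda C/4$. In particular $x_t\neq0$. By (3) we also have $\nu_t\le\Lambda+K_0\iota/C$, and therefore
$$c_t\ge\frac{Z_t-\varepsilon(1+\Lambda)}\Lambda-K\iota .$$

Now split $u_t$ along $e_t$ and its orthogonal complement:
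$$x_t^\top\theta_\star=s_t\,u_t^\top V_t^{1/2}\theta_\star\le\frac{s_t}{q_t}\Lambda C+s_t\sqrt{1-c_t^2}\,\|\theta_\star\|_{V_t}.$$
For $t\ge t_0$, (5) gives $\|\theta_\star\|_{V_t}\le\sqrt t(J_t+\iota)$. Together with (3), this yields
$$J_t-K\iota\le s_t\sqrt{t(1-c_t^2)}\,(J_t+\iota).$$
As $J_t$ is bounded below, $ts_t^2(1-c_t^2)\ge1-K\iota$.

The Sherman–Morrison formula gives $q_{t+1}^2=q_t^2\big(1-s_t^2c_t^2/(1+s_t^2)\big)$. Hence $t\log(q_t^2/q_{t+1}^2)\ge(1-K\iota)\psi(|c_t|)\ge f(Z_t)$, where
$$f(z)=\min\Big\{\frac1\iota,\ (1-K\iota)\,\psi\Big(\Big(\frac{z-\varepsilon(1+\Lambda)}\Lambda-K\iota\Big)_+\Big)\Big\}.$$
By monotone convergence, $\mathbb Ef(Z)\to\alpha_\varepsilon>\gamma$ as $\iota\downarrow0$. ∎

### B.3 Expansion of the safe set

**Lemma B.3.** With probability $1-o(1)$, the following holds for every $n\le T$ such that all rounds before $n$ are accurate:
$$q_n^2\le K\max\{q_s^2,\ t_0/s\}\,(s/n)^\gamma\qquad\text{for all }t_0\le s\le n.\tag{6}$$
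Consequently $q_n^2=\widetilde{\mathcal O}(n^{-\gamma})$ and $R(n)=\widetilde{\mathcal O}(n^{1-\gamma/2})$.

*Proof.* By Kolmogorov's maximal inequality, with probability $1-O(1/t_0)$ all sums of $(f(Z_t)-\mathbb Ef(Z))/t$ over intervals in $[t_0,T]$ are at most $1$ in absolute value.

Let $j$ be the last round in $[s,n]$ with $q_j^2\le t_0/j$, or $j=s$ if there is none. Suppose a round $j<t<n$ violates the condition on $s_t$ in Lemma B.2. Then
$$s_t^2>\iota^2\min\{t_0/t,\beta_T^{-2}\}\ge\iota^2\ell^2/t.$$
By (2), the sum of $1/t$ over such rounds is $o(1)$. Summing Lemma B.2 over the remaining rounds gives $q_n^2\le Kq_j^2(j/n)^\gamma$. Since $\gamma\le1$, we have $q_j^2j^\gamma\le s^\gamma\max\{q_s^2,t_0/s\}$, which proves (6).

For the last claim, take $s=t_0=\ell^{O(1)}$ and use $q_t\le L/\sqrt\lambda$. Then sum the first inequality of (5), using $\sum_{t\le n}s_t\le\sqrt{Kn\ell}$. ∎

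### B.4 Accuracy in the plane

**Lemma B.4.** If $d=2$, then all rounds are accurate with probability $1-o(1)$.

*Proof.* Let $M_t=V_t(\hat\theta_t-\theta_\star)=\sum_{j<t}x_j\xi_j-\lambda\theta_\star$. The argument for $\hat\mu_t$ is the same. Let $v$ be a unit vector orthogonal to $x_\star$. With probability $1-o(1)$, for all $t\le T$ and all powers of two $s\le t$,
$$|v^\top M_t|\le K\|v\|_{V_t}\sqrt{\log\ell},\qquad \|M_t-M_s\|^2_{V_t^{-1}}\le K\log\frac{\ell\,\|V_t\|}{\|V_s\|}.\tag{7}$$
Both bounds come from Proposition A.1 with $p=\ell^{-3}$ and a union bound over $O(\ell^2)$ choices, as follows.

For the first, use the scalars $v^\top x_j$ and $U=2^i\lambda$. Choose $i$ with $U\le\|v\|^2_{V_t}<2U$.

For the second, start at time $s$, conditionally on the past, with $U=V_s+2^i\lambda I$. Choose $i$ with $2^i\lambda\le\lambda_{\min}(V_t)<2^{i+1}\lambda$. Then $U_t\preceq2V_t$. Because $d=2$, we have $\det U_t\le8\cdot2^i\lambda\|V_t\|$ and $\det U\ge2^i\lambda\|V_s\|$. This proves (7).

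Now suppose that $n\le T$ is the first inaccurate round. Then $\bar\beta_n>\varepsilon\beta_n\ge c\sqrt\ell$, so $n\ge T^c$. Choose a power of two $s$ with $e^{\sqrt\ell}\le n/s<2e^{\sqrt\ell}$.

Since $\|x_\star\|_2\ge\Lambda C/S$, we have $q_s^2\ge c/s$. So (6) gives $q_n/q_s=o(1)$. Lemma B.3 also gives $R(s-1)=o(s)$, and hence
$$\|V_s\|\ge\frac1{sS^2}\Big(\sum_{j<s}x_j^\top\theta_\star\Big)^2\ge cs.$$

Let $p_t=V_t^{-1}x_\star/q_t$, so that $\|p_t\|_{V_t}=1$. The vectors $p_s$ and $v/\|v\|_{V_s}$ form a $V_s$-orthonormal basis. In this basis, $p_n$ has first coordinate $q_n/q_s$, and its second coordinate is at most $\|p_n\|_{V_s}\le1$ in absolute value. By (7),
$$\frac{|x_\star^\top(\hat\theta_n-\theta_\star)|}{q_n}=|p_n^\top M_n|\le\frac{q_n}{q_s}\beta_s+K\sqrt{\log\ell}+K\ell^{1/4}=o(\beta_n).$$
The same holds for $\hat\mu_n$, which contradicts the choice of $n$. ∎

### B.5 Overall regret bound

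The map $\varepsilon\mapsto\alpha_\varepsilon$ is right-continuous by monotone convergence. In case (a), choose $\varepsilon>0$ with $\gamma<\alpha_\varepsilon$. In case (b), choose such an $\varepsilon$ slightly above $(k+2)^{-1/2}$. By (1) or Lemma B.4, all rounds are accurate with probability $1-o(1)$. Lemma B.3 completes the proof. ∎

## C Proofs of Theorems 3.2 and 3.3

We treat the two algorithms together. For Safe-LTS put $\kappa=0$. For safe UCB put $\eta_t=0$ and $\rho=\alpha=0$.

### C.1 The instances

Fix $L_0<L$ with $\max\{1,\Lambda\}C<L_0S$. Let $N=\beta_T^2\ell$ and
$$x(a,y)=a\,\big(L_0,\ y\sqrt{\lambda/N},\ 0,\dots,0\big).$$
An instance is specified by a *profile* and a *tilt*. The profile is a continuous convex function $\Phi\ge0$ on $[-1,1]$ with $\Phi(1)=0$. The tilt $g$ is zero or a fixed negative power of $T$. Set
$$\mathcal D_0=\Big\{x(a,y):\ |y|\le1,\ \ 0\le a\le\Big(1+\frac{\beta_T}{C\sqrt N}\Phi(y)\Big)^{-1}\Big\}.$$
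This set is convex because the perspective $(a,b)\mapsto a\Phi(b/a)$ is convex. Choose the parameters in the first two coordinates so that
$$x(a,y)^\top\mu_\star=Ca,\qquad x(a,y)^\top\theta_\star=a\big(\Lambda C-g(1-y)\big).$$
Assumption 2 holds for large $T$, and $x_\star=x(1,1)$ has reward $\Lambda C$. The action $x_t=x(a_t,y_t)$ has regret
$$\Lambda C(1-a_t)+a_tg(1-y_t)\ge g(1-y_t).\tag{8}$$

The noises are independent $\mathcal N(0,R^2/\ell)$. By Proposition A.1, with probability $1-o(1)$ both estimation errors are $O(1)=o(\beta_1)$ in the $V_t$-norm, in all rounds. We work on this event. (If $\delta$ is negligible, variance $R^2$ serves equally well.)

Define $A_1=\lambda/L_0^2$, $m_1=0$, $\Sigma_1=N$ and
$$A_{t+1}=A_t+a_t^2,\qquad m_{t+1}=m_t+\frac{a_t^2}{A_{t+1}}(y_t-m_t),\qquad \Sigma_{t+1}=\Sigma_t+\frac{a_t^2A_t}{A_{t+1}}(y_t-m_t)^2.$$
Thus $m_t\in[-1,1]$ is a weighted mean of the past values of $y$. Put $\sigma_t^2=\Sigma_t/A_t$, and use the coordinate $z=(y-m_t)/\sigma_t$. Call $z$ *admissible* if $|y|\le1$. Inverting the leading $2\times2$ block of $V_t$ gives
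$$\|x(1,y)\|_{V_t^{-1}}=\frac{\langle z\rangle}{\sqrt{A_t}},\qquad x(1,y)^\top V_t^{-1/2}\eta_t=\frac{Z_t'+Z_tz}{\sqrt{A_t}}.$$
Here $Z'_t,Z_t$ are the components of $\eta_t$ along two orthonormal vectors determined by the past. Finally, let
$$b_t=\frac{\beta_t}{C\sqrt{A_t}},\qquad \tau_t=\log\frac{A_t\beta_T^2}{N\beta_t^2},\qquad H_t(z)=e^{\tau_t/2}\Phi(m_t+\sigma_tz).$$
Note that $1\le\beta_T/\beta_t\le2$. In this notation, $x(a,y)\in\mathcal D_t^s$ if and only if
$$0\le a\le\frac1{1+b_tG_t(z)},\qquad G_t(z)=\max\{H_t(z),\ (1+o(1))\langle z\rangle\}.\tag{9}$$
The first entry of the maximum comes from $\mathcal D_0$ and the second from the estimated constraint.

Since $A_t\le Kt$, (9) gives $1-a_t\ge c/\sqrt t$ in every round. By (8), $\mathfrak e\ge1/2$. From now on we assume $\rho+\kappa<\Lambda$.

### C.2 One round

**Lemma C.1.** Suppose that $A_t\ge N$, $g^2\Sigma_t\le1$ and $H_t(0)=O(1)$. Then $a_t=1-o(1)$. The point $z_t=(y_t-m_t)/\sigma_t$ is $O(1)$ and maximizes
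$$U(z)=Z_tz+\kappa\langle z\rangle-\Lambda\max\{H_t(z),\langle z\rangle\}$$
over admissible $z$, up to an additive $o(1)$. Moreover, uniformly in $t$,
$$\tau_{t+1}-\tau_t=\frac{1+o(1)}{A_t},\qquad m_{t+1}-m_t=\sigma_t\frac{z_t+o(1)}{A_t},\qquad \log\frac{\sigma_{t+1}}{\sigma_t}=\frac{z_t^2-1+o(1)}{2A_t}.\tag{10}$$

*Proof.* We have $b_t=o(1)$ and $g\sigma_t/(Cb_t)=g\sqrt{\Sigma_t}/\beta_t=o(1)$. So the objective of the algorithm at $x(1,y)$ is $C(\Lambda_t+b_tI(z))$, where $\Lambda_t=\Lambda+o(1)$ does not depend on $z$ and
$$I(z)=Z_tz+(\kappa+o(1))\langle z\rangle.$$
At the far end of the segment (9), the objective equals
$$C\Lambda_t+Cb_t\Psi(z),\qquad \Psi=\frac{I-\Lambda_tG_t}{1+b_tG_t}.$$
As $\Psi(0)\ge-K$, the optimal value is positive. Hence the action is at the far end of its segment, and $z_t$ maximizes $\Psi$.

Since $\rho+\kappa<\Lambda$, we have $\Psi\le-cG_t/(1+b_tG_t)$. It follows that $G_t(z_t)=O(1)$. In the same way, $G_t=O(1)$ at any maximizer of $U$. Where $G_t$ is bounded, $\Psi=U+o(1)$. This proves the first claims.

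The recursions now give (10), using $\log(\beta_{t+1}/\beta_t)\le K/(t\ell)=o(1/A_t)$. ∎

### C.3 The flat profile and the proof of Theorem 3.3

Fix a constant $K_1>1$. Let $t_1$ and $t_2$ be the first rounds with $A_t\ge N$ and $A_t\ge K_1N$.

Consider first the instance $\Phi=0$, $g=0$. If $t_2>T/2$, then $\sum_{t<T/2}a_t^2\le K_1N$, so the regret is linear. If this has probability at least $1/4$, both theorems hold at this horizon.

Otherwise, one of the events $\{t_2\le T/2,\ \pm m_{t_2}\le0\}$ has probability at least $3/8$. Reversing the second coordinate in the definition of $x(a,y)$ leaves this instance unchanged and flips the sign of $m_t$. So we may assume that the event is $\{t_2\le T/2,\ m_{t_2}\le0\}$.

**Lemma C.2.** For $\Phi=0$ and any tilt $g$, with probability at least $1/3$ we have $t_2\le T/2$ and
$$(\tau_{t_2},m_{t_2},\sigma_{t_2})\in\mathcal K:=[0,\log 8K_1]\times[-1,0]\times\big[(2K_1)^{-1/2},\ 3K_1^{\alpha-1/2}\big].$$

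*Proof.* Compare the histories before round $\min\{t_2,T\}$ under tilts $0$ and $g$. Their Kullback–Leibler divergence is at most $2g^2(K_1N+1)\ell/R^2=o(1)$. By Pinsker's inequality, the event above has probability at least $3/8-o(1)$ under tilt $g$.

The range of $\tau_{t_2}$ is immediate, and the lower bound on $\sigma_{t_2}$ follows from $\Sigma_t\ge N$. Also $\Sigma_t\le N+4A_t$. Hence $\sigma_{t_1}\le\sqrt5$, and Lemma C.1 applies between $t_1$ and $t_2$.

There, $U$ is strongly concave on bounded sets. Its maximizer is $W_t=Z_t/\sqrt{\Lambda^2-Z_t^2}$, clipped to an interval containing $0$. So $|z_t|\le|W_t|+o(1)$. Since $\mathbb EW^2=2\alpha$, (10) and Chebyshev's inequality give
$$\log(\sigma_{t_2}/\sigma_{t_1})\le(\alpha-\tfrac12)\log K_1+o(1)$$
with probability $1-o(1)$. ∎

*Proof of Theorem 3.3.* Take $\Phi=0$ and $g=T^{-\epsilon}$ with $\epsilon>0$, and work on the event of Lemma C.2. Here $U(z)=-(\Lambda-\kappa)\langle z\rangle$. So after $t_2$ we have $z_t=o(1)$ for as long as $g^2\Sigma_t\le1$.

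By (10), $\Sigma_t\le\Sigma_{t_2}(A_t/A_{t_2})^{o(1)}=T^{o(1)}$. The condition $g^2\Sigma_t\le1$ therefore persists until round $T$. It also follows that $\sigma_t\le K(N/A_t)^{1/4}$, so $\sum_{t\ge t_2}\sigma_t/A_t=O(1)$. Hence $y_t=m_{t_2}+o(1)\le o(1)$ for all $t\ge t_2$. By (8), $R(T)\ge T^{1-\epsilon}/4$. ∎

### C.4 Building the wall

We now turn to Safe-LTS with $\rho<\Lambda$ and $\alpha<1/2$. The variable $W=Z/\sqrt{\Lambda^2-Z^2}$ is bounded and symmetric. Define
$$P(\omega)=\mathbb E\max\{W,\omega\},\qquad Q(\omega)=\mathbb E\big[\max\{W,\omega\}^2\big],\qquad F(\omega)=P(\omega)-\tfrac\omega2\big(1-Q(\omega)\big).$$
Then $Q\ge\alpha=Q(0)$ everywhere, and $Q\le2\alpha$ on $(-\infty,0]$. By symmetry of $W$,
$$2F(\omega)=\mathbb E\max\{|W|,|\omega|\}+\omega Q(\omega).$$
It follows that $F>0$ everywhere and $2F(1)\ge2$. For $\omega\le0$ it also gives $2F(\omega)\le\sqrt{2\alpha+\omega^2}<\langle\omega\rangle$.

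Fix $\epsilon>0$. By continuity, we can choose $\omega_*\in(0,1/2)$ so that
$$2F(\omega)<\langle\omega\rangle\ \text{ for all }\omega\le2\omega_*,\qquad \gamma:=Q(\omega_*)<\min\{\alpha+\epsilon,\tfrac12\}.\tag{11}$$
Put $\chi=(1-\gamma)/2$. The bounds on $F$ also imply
$$\langle\omega\rangle^2+2\omega F(\omega)>0\quad\text{for all }\omega.\tag{12}$$

Given a profile and a *state* $(\tau,m,\sigma)$, let $H(z)=e^{\tau/2}\Phi(m+\sigma z)$. The *wall* $\omega(\tau,m,\sigma)$ is the least admissible $z$ with $H(z)\le\langle z\rangle$. If $U$ is maximized at $\max\{W,\omega\}$, then the mean dynamics of (10) in time $\tau$ are
$$\dot m=\sigma P(\omega),\qquad \dot\sigma=\tfrac\sigma2\big(Q(\omega)-1\big).\tag{13}$$

**Lemma C.3.** There is $\bar\sigma>0$ with the following property. Let $\phi_0>0$, and let $(\tau_0,m_0,\sigma_0)$ be a state with $m_0\in[-1,0]$ and $0<\sigma_0\le\bar\sigma$. Then there are a profile $\Phi\le\phi_0$ and a solution of (13) from this state such that:

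(i) $\omega\le1$ and $m+\sigma(1+\|W\|_\infty)\le1/2$ at all times.

(ii) Near each point of the solution, the wall is a Lipschitz function of the state. Moreover, every $o(1)$-approximate maximizer of $U$ is $\max\{W,\omega\}+o(1)$, uniformly.

(iii) For large $\tau$, $\omega=\omega_*$. Near $Y_\infty=\lim m$, we have $\Phi(y)=((Y_\infty-y)_+/D)^{1/(2\chi)}$ for a constant $D>0$.

*Proof.* We first prescribe a path $\omega(\tau)$ and then build a profile that realizes it.

*The path.* Start from $\omega=(-1-m_0)/\sigma_0\le0$. Follow $\dot\omega=-F(\omega)$ until a time $\tau_1>\tau_0$, chosen below. Afterwards follow
$$\dot\omega=\frac{\langle\omega\rangle/2-hF(\omega)}{h+\omega/\langle\omega\rangle},\tag{14}$$
where $h(\tau)\ge1$ is chosen in three stages.

1. Take $h=1$. By (11), $\omega$ rises to $2\omega_*$ in finite time.
2. Let $\log h$ grow at rate $\alpha/2$ until $\omega=\omega_*$. The path stays below $1$ because $2F(1)>\langle1\rangle$. This stage ends, because the right side of (14) tends to $-F$ uniformly on $[\omega_*,1]$ as $h\to\infty$.
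3. At that moment $\dot\omega\le0$, so $h\ge h_*:=\langle\omega_*\rangle/(2F(\omega_*))>1$. Lower $h$ to $h_*$ and keep it there. Then $\omega\equiv\omega_*$.

Define $(m,\sigma)$ from this path by (13). While $\omega\le0$, $\sigma$ decays exponentially at rate at least $1/2-\alpha$. Once $\omega$ crosses $0$ in stage 1, the path is independent of the initial state and of $\tau_1$, up to a time shift. It ends with $\sigma$ decaying at rate $\chi$. Hence
$$\sup\sigma+\int\sigma\,d\tau\le K\sigma_0,$$
with $K$ independent of the initial state and of $\tau_1$. As $P(\omega)$ is bounded, (i) holds when $\bar\sigma$ is small.

*The profile.* Let $Y=m+\sigma\omega$, so that $\dot Y=\sigma(F+\dot\omega)$. Then $Y=-1$ until $\tau_1$. Afterwards, (12) and (14) give
$$F+\dot\omega=\frac{\langle\omega\rangle^2+2\omega F}{2(h\langle\omega\rangle+\omega)}>0 .$$
So $Y$ increases strictly to $Y_\infty\le1/2$. Define
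$$\Phi(Y(\tau))=e^{-\tau/2}\langle\omega(\tau)\rangle\ \text{ for }\tau\ge\tau_1,\qquad \Phi=0\ \text{ on }[Y_\infty,1].$$
Differentiating and using (14), we find
$$\Phi'(Y(\tau))=-\frac{h(\tau)}{\sigma(\tau)e^{\tau/2}}.\tag{15}$$
The logarithm of the denominator grows at rate $Q/2\ge\alpha/2$, and $\log h$ grows at rate at most $\alpha/2$. So $\Phi'$ is non-positive and non-decreasing, and $\Phi$ is convex and Lipschitz.

The maximum of $\Phi$ is $\Phi(-1)\le e^{-\tau_1/2}(1+2/\sigma(\tau_1))$. This tends to $0$ as $\tau_1\to\infty$, and we choose $\tau_1$ to make it at most $\phi_0$. In stage 3, $Y_\infty-Y$ is proportional to $e^{-\chi\tau}$, which gives the formula in (iii).

*The path is the wall.* Let $B(\tau,y)=e^{-\tau/2}\langle z\rangle$, where $z=(y-m(\tau))/\sigma(\tau)$. From (13),
$$\partial_\tau B^2=-e^{-\tau}\,\mathbb E\big(1+z\max\{W,\omega\}\big)^2\le0 .$$
At $y=Y(\tau)$ the expectation equals the left side of (12), so the derivative is strictly negative there. By construction, $\Phi(y)$ equals $B(\cdot,y)$ at the time $\tau\ge\tau_1$ when $Y$ passes $y$.

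Consequently, for $\tau<\tau_1$ we have $H(z)<\langle z\rangle$ for all admissible $z$. For $\tau\ge\tau_1$, the difference $H(z)-\langle z\rangle$ is positive for $z<\omega(\tau)$ and negative for $z>\omega(\tau)$. So $\omega(\tau)$ is the wall at all times.

By (15), the one-sided slopes of $H$ at the crossing are at most $-1$, while the slope of $\langle z\rangle$ exceeds $-1$. The sign pattern therefore persists at nearby states, and the wall is locally Lipschitz. At such states, $U$ has slope at least $(\Lambda-\rho)/2$ to the left of the wall. To the right it equals $Zz-\Lambda\langle z\rangle$, which is strongly concave on bounded sets and peaks at $W$. By (i), $\max\{W,\omega\}$ is admissible. This proves (ii). ∎

### C.5 Stability of the wall

Use the rescaled variables
$$\hat m=e^{\chi\tau}(Y_\infty-m)/D,\qquad \hat\sigma=e^{\chi\tau}\sigma/D.$$
They are constant along stage 3. For nearby values and large $\tau$, part (iii) gives $H(z)=(\hat m-\hat\sigma z)_+^{1/(2\chi)}$ for $z\ge-1$. Since $U$ is concave, (ii) then holds uniformly in $\tau$. The system (13) becomes autonomous:
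$$\dot{\hat m}=\chi\hat m-\hat\sigma P(\omega),\qquad \dot{\hat\sigma}=\tfrac{\hat\sigma}2\big(Q(\omega)-\gamma\big),\qquad \hat m=\hat\sigma\omega+\langle\omega\rangle^{2\chi}.\tag{16}$$

**Lemma C.4.** The equilibrium of (16) with $\omega=\omega_*$ is exponentially stable.

*Proof.* We evaluate everything at the equilibrium. By rotation invariance, $W$ has no atom outside $0$. So $P$ and $Q$ are continuously differentiable near $\omega_*$, with $P'=\pi$ and $Q'=2\omega\pi$, where $\pi=\mathbb P(W\le\omega)\ge1/2$.

The equilibrium satisfies $\chi\langle\omega\rangle^{2\chi}=\hat\sigma F$. Differentiating the last equation of (16) therefore gives
$$d\hat m-\omega\,d\hat\sigma=\hat\sigma\big(1+2\omega F/\langle\omega\rangle^2\big)\,d\omega .$$
With $k=\pi/(1+2\omega F/\langle\omega\rangle^2)$, the Jacobian is
$$\begin{pmatrix}\chi-k&\ k\omega-P\\ k\omega&\ -k\omega^2\end{pmatrix}.$$
Its determinant is $k\omega(P-\chi\omega)=k\omega F>0$. Its trace is $\chi-k\langle\omega\rangle^2$. Since $2\omega F\le2\omega P\le\omega^2+\gamma$,
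$$k\langle\omega\rangle^2\ge\frac{1+\omega^2}{2(1+\omega^2+\gamma)}\ge\frac1{2(1+\gamma)}>\chi .$$
So the trace is negative, and both eigenvalues have negative real part. ∎

### C.6 Overall regret bound

Take $g=T^{-\gamma/2-\epsilon}$. The next lemma follows the ODE method of stochastic approximation (see Benaïm, 1999).

**Lemma C.5.** Let $p$ be an initial state as in Lemma C.3, with profile $\Phi_p$. There is a neighborhood $\mathcal N_p$ of $p$, independent of $T$, with the following property. On the instance $(\Phi_p,g)$, outside an event of probability $o(1)$, if the state at $t_2$ lies in $\mathcal N_p$, then $y_t\le3/4$ for all $t_2\le t\le T$.

*Proof.* Fix a large time $\bar\tau$ in stage 3. Before $\bar\tau$ we use the variables $(m,\sigma)$ and a thin tube around the solution. After $\bar\tau$ we use $(\hat m,\hat\sigma)$ and a small neighborhood of the equilibrium. Stop the process when it leaves this region or when the bound on the estimation errors fails.

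Before stopping, $H_t(0)=O(1)$ and
$$\Sigma_t=A_t\sigma_t^2\le KA_te^{-2\chi\tau_t}\le KN^{1-\gamma}A_t^\gamma=o(g^{-2}).$$
So Lemma C.1 applies, and Lemma C.3 gives $z_t=\max\{W_t,\omega_t\}+o(1)$ and $y_t\le3/4$. Here $\omega_t$ is the wall of the current state. It remains to show that the process does not leave the region.

By (10), the process is an Euler scheme for (13), and later for (16), with Lipschitz drift and steps $(1+o(1))/A_t$. Each step has an error $o(1/A_t)$ and a martingale increment of size $O(1/A_t)$. Since $A_t\ge N$ grows by at least $1/2$ per round, the stopped martingale has variance $O(1/N)$. By Doob's inequality, it is uniformly $o(1)$ with probability $1-o(1)$.

On this event, Gronwall's inequality applies to every $\tau$-interval of a given fixed length. Over each such interval, the process stays within $o(1)$ of the exact solution with the same starting point, uniformly over the intervals.

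By Lemma C.4, there are $r,\Delta>0$ such that solutions of (16) starting within $r$ of the equilibrium stay well inside the region, and are within $r/2$ of it after time $\Delta$. Choose $\mathcal N_p$ so that solutions starting there stay well inside the tube and are within $r/2$ of the equilibrium at $\bar\tau$. The process is then within $r$ of the equilibrium at $\bar\tau$. By induction, the same holds after each further interval of length $\Delta$. So it never leaves the region. ∎

*Proof of Theorem 3.2.* The bound $\mathfrak e\ge1/2$ was proved in Section C.1. For the second bound, choose $K_1$ with $3K_1^{\alpha-1/2}\le\bar\sigma$, and let $\phi_0=1/(4\sqrt{K_1})$.

The set $\mathcal K$ of Lemma C.2 is compact. So it is covered by finitely many neighborhoods $\mathcal N_{p_1},\dots,\mathcal N_{p_n}$, with $n$ independent of $T$. On the flat instance with tilt $g$, there is an $i$ such that, with probability at least $1/(3n)$, we have $t_2\le T/2$ and the state at $t_2$ lies in $\mathcal N_{p_i}$.

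Run the algorithm on the instance $(\Phi_{p_i},g)$ with the same noises and perturbations. For $t<t_2$ we have $H_t\le2\sqrt{K_1}\,\phi_0=1/2$. By (9), the estimated safe set is then the same as for the flat profile. So the two runs coincide until $t_2$.

By Lemma C.5 and (8), with probability at least $1/(3n)-o(1)$,
$$R(T)\ge gT/8\ge T^{1-\alpha/2-2\epsilon}.$$
Since $\epsilon>0$ was arbitrary, $\mathfrak e\ge1-\alpha/2$. ∎
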